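# Almost Lossless Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of a graph neural network is usually stated by placing it in the Weisfeiler-Lehman (WL) hierarchy. This orders the architectures, but it does not say how much of a graph any of them retains. We study the *loss* of a model, the logarithm of the largest number of $n$-vertex graphs that it maps to one output. Message passing networks, and networks with one layer of matrix multiplication, lose $(1-o(1))\binom n2$ bits, which is essentially the whole graph. We prove two upper bounds.

First, two layers of matrix multiplication, as in the model of Maron et al. (2019), reduce the loss to $O(n^2/\log n)$. This holds in the worst case and for arbitrary edge features. In particular, every 3-WL equivalence class contains at most $2^{O(n^2/\log n)}$ graphs.

Second, the 5-WL test loses only $O(n^{2-c})$ bits, for an absolute constant $c>0$.

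The core of the first result is a sharp theorem: the largest number of binary $n\times n$ matrices with a common Gram matrix is $2^{\Theta(n^2/\log n)}$. It follows that there are at most $2^{O(n^2/\log n)}$ Hadamard matrices of order $n$. The best previous bound known to us had an exponent of order $n^2$.

## 1 Introduction

Message passing networks cannot separate graphs that the 1-WL test does not separate (Morris et al., 2019; Xu et al., 2019). Maron et al. (2019) passed this barrier with a simple model that alternates entrywise multilayer perceptrons (MLPs) with matrix multiplication, and proved that it has the power of 3-WL. No fixed level of the hierarchy separates all graphs (Cai et al., 1992).

These results do not tell us how large the gain from matrix multiplication is. One pair of graphs is enough to show that a model is stronger than another, or that it is incomplete. Random graphs do not decide the matter either, since 1-WL already identifies almost all of them (Babai et al., 1980). The weakness of message passing is that it collapses huge families, such as all regular graphs of a given degree, to a single output. Does the same happen to higher-order models, on some better hidden family?

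We show that it does not. Our first contribution is that a network with two matrix multiplication blocks can determine every graph up to $O(n^2/\log n)$ bits, a vanishing fraction of the adjacency matrix. With one block, almost all of the adjacency matrix can be lost. Thus, to leading order, the second matrix product closes the whole gap between message passing and a complete invariant. Our second contribution is that at level five of the hierarchy the loss drops by a power of $n$.

The main obstacle is a counting problem from design theory. Each Hadamard matrix of order $n$ gives a distance-regular graph on $4n$ vertices whose parameters depend only on $n$ (Brouwer et al., 1989), and all these graphs are 3-WL equivalent. Any bound $o(n^2)$ on the loss of 3-WL therefore shows that there are only $2^{o(n^2)}$ Hadamard matrices, which to our knowledge was open. We overcome this with an anti-concentration theorem for the inner product of two independent random binary vectors with *arbitrary* distributions. It applies after a sublinear amount of information about each vector has been revealed.

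## 2 Previous work

**Expressiveness of graph networks.** Chen et al. (2019) and Azizian and Lelarge (2021) turned separation results into approximation theorems. Kiefer et al. (2015) classified the graphs that 1-WL identifies. The number of rounds that the higher tests need is now known up to constant factors (Döring and Neuen, 2026; arXiv:2612.37711), and strongly regular graphs can require logarithmic WL dimension (arXiv:2612.24914). These works concern whether and when two graphs are separated. We know of no earlier $2^{o(n^2)}$ bound on the size of the equivalence classes of any fixed WL test.

**Hadamard matrices.** Linear algebra bounds their number by $2^{\binom{n+1}2}$. Ferber, Jain and Zhao (2022) used anti-concentration to improve this to $2^{(1-c)n^2/2}$ for a small $c>0$, and conjectured $2^{O(n\log n)}$. Theirs is the closest earlier work to our counting theorem.

**Measure decompositions and limit theorems.** Splitting a distribution into well-behaved pieces at a small information cost is an established method (Raghavendra and Tan, 2012; Austin, 2018; Eldan, 2020). Our decomposition uses the link between convex envelopes, strong data processing and hypercontractivity (Ahlswede and Gács, 1976; Anantharam et al., 2013). Jiang, Lee and Vempala (2020) studied the central limit theorem for inner products of log-concave vectors and its relation to isoperimetry. We also use the differential equation method of Tikhomirov (1980), and a fingerprint argument in the style of Kleitman and Winston (1982).

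## 3 Preliminaries

Logarithms, entropy $H$ and mutual information $I$ use base $e$. We write $\{\!\{\cdot\}\!\}$ for a multiset, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite order. The Euclidean norm and inner product of vectors or tensors are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\langle x,y\rangle_w=\sum_z w_zx_zy_z$. We fix
$$\eta=10^{-3},\qquad \varepsilon=\eta/200 .$$
Implied constants are absolute, and $n$ is always sufficiently large.

### 3.1 The folklore WL test and networks

A *graph* is an array $G=(G_{uv})_{u,v\in[n]}$ with entries in an arbitrary set. This includes directed and weighted graphs, with vertex features stored on the diagonal.

The $k$-FWL test colors the tuples $\mathbf v\in[n]^k$. The color $C^0(\mathbf v)$ consists of the equality pattern of $\mathbf v$ and all entries $G_{v_av_b}$. The update is
$$C^{l+1}(\mathbf v)=\Big(C^l(\mathbf v),\ \{\!\{\,(C^l(\mathbf v[z/1]),\dots,C^l(\mathbf v[z/k]))\mid z\in[n]\,\}\!\}\Big),$$
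where $\mathbf v[z/a]$ replaces the $a$-th entry by $z$. For $k\ge2$ this test is equivalent to $(k+1)$-WL. The *palette* $\mathrm{Pal}_k(G)$ is the set of colors $C^2(\mathbf v)$ that occur after two rounds. Graphs that are $(k+1)$-WL equivalent have the same palette.

A *block* of the model of Maron et al. (2019) maps a tensor $X$ to $(m_3(X),\,m_1(X)\cdot m_2(X))$. Here the $m_a$ are entrywise MLPs, and the matrix product is taken in each channel. The proof of their Theorem 2 shows that, on any finite set of inputs, one block can implement one 2-FWL update. Starting from $C^0$, two blocks followed by an entrywise MLP and sum or max pooling can therefore determine $\mathrm{Pal}_2$.

### 3.2 The loss of an invariant

For a map $F$ on graphs with vertex set $[n]$, define
$$\mathrm{loss}(F)=\log\max_G\big|\{G' : F(G')=F(G)\}\big| .$$
We count labeled graphs, so upper bounds also apply to isomorphism classes. A complete invariant has loss $\log n!$.

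**Proposition 1.** *There are $2^{\binom n2-O(n\log n)}$ simple graphs on $[n]$ on which every message passing network, and every network with one block, is constant.*

*Proof.* Take an even $d=n/2+O(1)$. By the enumeration of McKay and Wormald (1990), there are $2^{\binom n2-O(n\log n)}$ labeled $d$-regular graphs. They are all 1-WL equivalent. In such a graph, $C^1(u,v)$ depends only on equality, adjacency and the number of common neighbors of $u$ and $v$. There are thus $O(n)$ possible colors and $2^{O(n\log n)}$ possible histograms of $C^1$. The histogram determines the output of a one-block network, so we take the most frequent one. ∎

## 4 Colors and inner products

Both of our results rely on three steps: turning a palette into constraints on inner products, making a distribution regular, and showing that constrained inner products force dependence.

**From palettes to lists.** A palette does not say which pair of vertices has which color. We first show that a little side information confines each pair to a short list. For a map $\psi$ on $[n]^2$, put
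$$J_\psi(u,v)=\{\!\{(\psi(u,z),\psi(v,z))\mid z\in[n]\}\!\}.$$

**Proposition 2.** *Let $\mathcal P$ be a set of at most $n^4$ multisets, and let $1\le D\le n$ be an integer. The maps $\psi$ with $J_\psi(u,v)\in\mathcal P$ for all $u,v$ can be split into $\exp(O(n^2\log n/D))$ families with the following property. For each family there are a map $\psi_0$ and sets $E_1,\dots,E_n$ of size at most $D$ such that every member satisfies $\psi(u,z)\in\{\psi_0(u,z)\}\cup E_u$ for all $u,z$.*

**Regular distributions.** Call a finitely supported random vector $x\in\mathbb R^n$ *$\sigma$-regular* if
$$\mathbb E\,e^{\langle v,x-\mathbb Ex\rangle}\le e^{\sigma^2|v|^2/2}\quad\text{for all }v\in\mathbb R^n,\tag{R1}$$
and
$$\operatorname{Var}f(x)\le\sum_{j\ge1}\frac{\sigma^{2j}}{j!}\,\mathbb E\,|\nabla^jf(x)|^2\tag{R2}$$
for every finite complex linear combination $f$ of monomials and functions $e^{\mathrm i\langle a,\cdot\rangle}$, $a\in\mathbb R^n$. Here $\operatorname{Var}f=\mathbb E|f-\mathbb Ef|^2$.

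By summing over coordinates, (R2) extends to tensor-valued $f$. Property (R1) implies $\operatorname{Cov}(x)\preceq\sigma^2\mathrm{Id}$. Regularity is preserved by translations and by linear maps of operator norm at most one.

**Proposition 3.** *For every random $x\in\{0,1\}^n$ and $\sigma\ge1$ there is a finitely valued random label $U$ such that $I(x;U)\le n/\sigma^2$ and $x$ is $\sigma$-regular conditionally on each value of $U$.*

**Anti-concentration.** The coordinates of a regular vector can be highly dependent. Nevertheless, the characteristic function of an inner product of two such vectors decays like that of a Gaussian.

**Proposition 4.** *Let $x,y$ be independent and $\sigma$-regular, with $1\le\sigma\le n^{10\eta}$ and covariances $\Sigma_x,\Sigma_y$. Suppose that each always lies within distance $\sqrt n$ of its mean. Then for $|\theta|\le n^{-1/2+10\eta}$,*
$$\big|\mathbb E\,e^{\mathrm i\theta\langle x,y\rangle}\big|\le4\exp\big(-\tfrac12\theta^2\operatorname{tr}(\Sigma_x\Sigma_y)\big)+6e^{-\sqrt n}.$$

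We use this in the following form. Let $x,y\in\{0,1\}^n$ now be jointly distributed. Let $\mathcal W\subseteq\{0,1\}^n$ be a set of weights such that $\langle x,y\rangle_w$ takes at most $n^\eta$ values for each $w\in\mathcal W$. Draw labels $U$ from $x$ and $U'$ from $y$ as in Proposition 3, with independent randomness and $1\le\sigma\le n^{10\eta}$. Put $\Sigma_x=\operatorname{Cov}(x\mid U)$ and $\Sigma_y=\operatorname{Cov}(y\mid U')$. Call the pair of labels *$d$-good* if there are $w_1,\dots,w_d\in\mathcal W$ with
$$\det\big(w_a^T(\Sigma_x\circ\Sigma_y)\,w_b\big)_{a,b\le d}\ \ge\ n^{(1-5\eta)d}.$$

**Proposition 5.** *For every integer $1\le d\le n^{5\eta}$,*
$$I(x;y)\ge\tfrac\eta2\,d\log n\cdot\Pr[d\text{-good}]-n^{-\eta/2}.$$

Propositions 2–5 are proved in Appendices A–D.

## 5 Two matrix products are almost lossless

**Theorem 1.** $\mathrm{loss}(\mathrm{Pal}_2)=O(n^2/\log n)$. *In particular, every 3-WL equivalence class contains at most $2^{O(n^2/\log n)}$ graphs. On every finite set of $n$-vertex graphs, some network with two blocks has loss $O(n^2/\log n)$.*

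We deduce this from a theorem on Gram matrices.

**Theorem 2.** *Let $m\le n^{1+\varepsilon}$. For distinct $i,j\in[m]$, let $L_{ij}$ be a set of at most $n^\eta$ integers. The number of sequences $x_1,\dots,x_m\in\{0,1\}^n$ with $\langle x_i,x_j\rangle\in L_{ij}$ for all $i\ne j$ is at most $\exp(O(n^2/\log n))$. The order of the exponent is optimal, even for $m=n$ and lists of size one.*

The proof is in Appendix E. Its idea is to pick a random admissible sequence and reveal the vectors in random order. As long as the remaining vectors have substantial entropy, their covariances have large rank. Many pairs of these covariances must overlap, because they all act on $\mathbb R^n$. By Proposition 5, an overlapping pair shares information of order $\log n$. So each revealed vector removes a fraction of order $(\log n)/n$ of the entropy of a typical other vector, and the total entropy is $O(n\cdot n/\log n)$.

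*Proof of Theorem 1.* Fix a palette, and for a graph $G$ with this palette let $\psi=J_G$. The color $C^1(u,v)$ determines $\psi(u,v)$, and hence also $\psi(v,u)$. Consequently $C^2(u,v)$ determines both $J_G(u,v)$ and $J_\psi(u,v)$. The palette has at most $n^2$ colors, so Proposition 2 applies to both $G$ and $\psi$.

Apply it to $G$ with $D=\lfloor n^\varepsilon\rfloor$. Within each of the resulting $\exp(O(n^{2-\varepsilon}\log n))$ families, $G$ is determined by the at most $n^{1+\varepsilon}$ binary vectors
$$x_{u,a}=\big(\mathbf 1[G_{uz}=a]\big)_{z\in[n]},\qquad u\in[n],\ a\in E_u.\tag{1}$$

Next apply it to $\psi$ with $D=\lfloor n^\eta\rfloor-1$. This splits each family into $\exp(O(n^{2-\eta}\log n))$ parts, in each of which every $\psi(u,v)$ takes at most $n^\eta$ values. The number $\langle x_{u,a},x_{v,b}\rangle$ is the multiplicity of $(a,b)$ in $\psi(u,v)$. By Theorem 2, each part has at most $\exp(O(n^2/\log n))$ members. ∎

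The proof uses only the entries $G_{uv},G_{vu}$ of $C^0(u,v)$. For undirected graphs, the two blocks can therefore act directly on the input tensor.

**Consequences for learning.** For every finitely supported distribution on graphs, some two-block network $F$ has $H(G\mid F(G))=O(n^2/\log n)$.

The output also allows a graph to be completed from a vanishing fraction of its entries. Reveal $\lceil(\mathrm{loss}(F)+n)/\delta\rceil=O(n^2/(\delta\log n))$ independent uniformly random entries of $G$. By a union bound, with probability at least $1-e^{-n}$, every graph with the same output and the same revealed entries differs from $G$ in at most $\delta n^2$ places.

**Consequences for counting.** Theorem 2 also applies directly to the classical hard instances of the WL test.

**Corollary 1.** *There are at most $2^{O(n^2/\log n)}$ Hadamard matrices of order $n$. The same bound holds for strongly regular graphs and for symmetric designs on $n$ points.*

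*Proof.* Fix the row sums of a Hadamard matrix, in at most $(n+1)^n$ ways, and replace each $-1$ by $0$. The inner products of the rows are then determined. In the other two cases, fix the parameters. Distinct rows of the adjacency or incidence matrix then have at most two possible inner products. ∎

## 6 A power saving for 5-WL

Since Theorem 2 is sharp, one inner product per pair of rows cannot give a better bound. Tensors of order four provide many inner products per pair.

**Theorem 3.** $\mathrm{loss}(\mathrm{Pal}_4)=O(n^{2-\varepsilon}\log n)$. *In particular, the same bound holds for the loss of 5-WL.*

The proof is in Appendix F. We select a small pool of rows whose empirical second moments approximate those of all rows. Products of two pool rows serve as weights $w$, and the palette confines each $\langle x_i,x_j\rangle_w$ to a short list. If the rows have substantial entropy, then many pairs are $d$-good with $d$ a power of $n$. By Proposition 5, the entropy then decays polynomially faster than in Theorem 2.

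## 7 Conclusions

Message passing, and a single matrix product, can discard almost all information about a graph. Two matrix products suffice to discard only $O(n^2/\log n)$ bits in the worst case, and 5-WL discards only $O(n^{2-c})$.

These bounds are asymptotic, with poor constants. They are informative for dense edge data, and they do not provide an efficient decoder. Although Theorem 2 is sharp, we do not know whether Theorem 1 is. The loss of 3-WL lies between $\Omega(n\log n)$ and $O(n^2/\log n)$, and any better upper bound would also improve Corollary 1. It would be interesting to know whether the loss of $k$-WL is $n^{1+o_k(1)}$ as $k$ grows.

## A Proof of Proposition 2

Let $A_u$ be the set of values in row $u$ of $\psi$. For $\phi:A_u\to\mathbb R$, let $f_{u,\phi}\in\mathbb R^n$ have entries $\phi(\psi(u,z))$. These vectors form a space $V_u$ of dimension $|A_u|$.

Start with $S=\{1\}$, and write $V=\sum_{s\in S}V_s$. As long as some $u$ satisfies $\dim(V+V_u)>\dim V+D$, add it to $S$. This ends with $|S|\le1+n/D$. Record the set $S$, the multisets $J_\psi(u,s)$ for all $u\in[n]$ and $s\in S$, and the rows $\psi(s,\cdot)$ for $s\in S$. Each multiset has at most $n^4$ possibilities. Given $J_\psi(s,s)$, row $s$ has at most $n^n$ possibilities. So there are $\exp(O(n^2\log n/D))$ records, and we group the maps by their record.

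The record determines $V$ and the sets $A_u$. For every $\phi$, it determines the norm of $f_{u,\phi}$ and its inner products with all vectors of $V$, and hence its projection onto $V$. It therefore determines the space
$$\Phi_u=\{\phi: f_{u,\phi}\in V\},$$
together with the vector $f_{u,\phi}$ for each $\phi\in\Phi_u$. By the stopping rule, $\dim\Phi_u\ge|A_u|-D$.

Call two elements of $A_u$ equivalent if every $\phi\in\Phi_u$ agrees on them. There are at least $|A_u|-D$ classes, and the record determines the class of each $\psi(u,z)$. Choose one representative per class. Let $\psi_0(u,z)$ be the representative of the class of $\psi(u,z)$, and let $E_u$ be the set of non-representatives. ∎

## B Proof of Proposition 3

We use the standard variational inequality
$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F,\tag{2}$$
in which equality holds when $dP\propto e^FdQ$.

Let $g=x+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. When $x$ has law $\nu$, write $\tilde\nu$ for the law of $g$ and $I_\nu$ for $I(x;g)$. The function $\Psi(\nu)=2I_\nu-H(\nu)$ is continuous on the simplex of laws on $\{0,1\}^n$.

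Let $\mu$ be the given law of $x$. By compactness and Carathéodory's theorem, some finite mixture $\mu=\sum_up_u\nu_u$ with all $p_u>0$ minimizes $\sum_up_u\Psi(\nu_u)$. Let $U$ be its label. Comparison with the trivial mixture gives
$$I(x;U)\le2I_\mu\le2\,\mathbb E\,\mathrm{KL}\big(N(x,\sigma^2\mathrm{Id})\,\|\,N(0,\sigma^2\mathrm{Id})\big)\le n/\sigma^2 .$$

**A contraction inequality.** Fix $\nu=\nu_u$, and from now on let $x\sim\nu$. Given $\nu'\ll\nu$ and a small $s>0$, write $\nu=s\nu'+(1-s)\nu''$, with mixture label $B$. By minimality,
$$0\le s\Psi(\nu')+(1-s)\Psi(\nu'')-\Psi(\nu)=I(B;x)-2I(B;g).$$
We have $I(B;g)\ge s\,\mathrm{KL}(\tilde\nu'\|\tilde\nu)$ and $I(B;x)=s\,\mathrm{KL}(\nu'\|\nu)+O(s^2)$. Letting $s\to0$ gives
$$2\,\mathrm{KL}(\tilde\nu'\|\tilde\nu)\le\mathrm{KL}(\nu'\|\nu).$$

Let $F$ be a real function that is bounded or linear, and put $f(x)=\mathbb E_\xi F(x+\sigma\xi)$. Taking $\nu'\propto e^{2f}\nu$ and using (2) twice,
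$$\log\mathbb E_\nu e^{2f}=2\,\mathbb E_{\tilde\nu'}F-\mathrm{KL}(\nu'\|\nu)\le2\log\mathbb E_{\tilde\nu}e^F.\tag{3}$$

**Property (R1).** Put $\Lambda(v)=\log\mathbb E\,e^{\langle v,x-\mathbb Ex\rangle}$. For $F=\langle v/2,\cdot\rangle$, inequality (3) reads $\Lambda(v)\le2\Lambda(v/2)+\sigma^2|v|^2/4$. Iterating, and using $2^j\Lambda(v/2^j)\to0$, we get $\Lambda(v)\le\sigma^2|v|^2/2$.

**Property (R2).** Apply (3) to $sF$ with $F$ bounded, and compare the terms of order $s^2$. This gives $2\operatorname{Var}f(x)\le\operatorname{Var}F(g)$. By the law of total variance,
$$\operatorname{Var}f(x)\le\mathbb E_x\operatorname{Var}_\xi F(x+\sigma\xi).$$
By density, this holds for all complex square-integrable $F$.

Given $f$ as in (R2), take $F=e^{-\sigma^2\Delta/2}f$. On a polynomial this series is finite, and it multiplies $e^{\mathrm i\langle a,\cdot\rangle}$ by $e^{\sigma^2|a|^2/2}$. Then $\mathbb E_\xi F(\cdot+\sigma\xi)=f$ on all of $\mathbb R^n$. The Hermite expansion in $\xi$ gives
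$$\operatorname{Var}_\xi F(x+\sigma\xi)=\sum_{j\ge1}\frac{\sigma^{2j}}{j!}|\nabla^jf(x)|^2,$$
which proves (R2). ∎

## C Proof of Proposition 4

Let $T:L^2(y)\to L^2(x)$ be the operator with kernel $e^{\mathrm i\theta\langle x-\mathbb Ex,\,y-\mathbb Ey\rangle}$, and let $B=\|T\|_{S_4}$ be its Schatten 4-norm. Centering changes $e^{\mathrm i\theta\langle x,y\rangle}$ by a unimodular function of $x$ times a unimodular function of $y$. The quantity to be bounded is therefore at most $\|T\|_{\mathrm{op}}\le B$. So we may assume that $x,y$ are centered, provided that we bound $B$.

Let $y'$ be an independent copy of $y$, and set
$$\varphi(\theta)=\mathbb Ee^{\mathrm i\theta\langle x,y\rangle},\qquad V=\operatorname{tr}(\Sigma_x\Sigma_y),\qquad R=\langle y,y'\rangle,\qquad k=\mathbb E_xe^{\mathrm i\theta\langle x,y-y'\rangle},$$
$$t=\sigma^2\theta^2\le n^{-0.96},\qquad\delta=t\sigma\sqrt n\le n^{-0.45},\qquad\zeta=e^{-\sqrt n}.$$
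Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Then $|k|\le1$ and $\|k\|_2=B^2$. By (R1) and $|y'|\le\sqrt n$, the variable $R/(\sigma\sqrt n)$ is 1-subgaussian.

For a tensor-valued function $h$ of $y$, differentiating the kernel gives
$$\mathbb E_x|\nabla^jTh|^2=\theta^{2j}\,\mathbb E\big[R^j\langle h(y),\overline{h(y')}\rangle\,k\big].\tag{4}$$
Hence, by (R2),
$$\operatorname{Var}(Th)\le\mathbb E\big[(e^{tR}-1)\langle h(y),\overline{h(y')}\rangle\,k\big].\tag{5}$$

**Reduction to $\varphi$.** Let $\Pi$ denote the projection onto constants in either space. For scalar $h$, (5) says that the positive operator $T^*(1-\Pi)T$ is dominated by an operator of Hilbert–Schmidt norm $\|(e^{tR}-1)k\|_2$. That norm is monotone on positive operators. Splitting according to whether $|tR|\le1/20$, and using the subgaussian tail of $R$, we obtain
$$\|(1-\Pi)T\|_{S_4}^2\le\|(e^{tR}-1)k\|_2\le B^2/16+e^{-\Omega(n^{0.9})}\le B^2/16+\zeta^2 .$$
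So $\|(1-\Pi)T\|_{S_4}\le B/4+\zeta$. Exchanging $x$ and $y$ gives the same bound for $T(1-\Pi)$. Since $T=\Pi T\Pi+(1-\Pi)T+\Pi T(1-\Pi)$ and $\|\Pi T\Pi\|_{S_4}=|\varphi|$,
$$B\le2|\varphi|+4\zeta.\tag{6}$$

**A differential inequality.** Define the vector field
$$u(x)=\mathbb E_y\big[y\,e^{\mathrm i\theta\langle x,y\rangle}\big]-\mathrm i\theta\varphi\,\Sigma_yx .$$
Then $\mathbb E\langle x,u(x)\rangle=-\mathrm i(\varphi'+\theta V\varphi)$. As $x$ is centered,
$$|\varphi'+\theta V\varphi|\le\sqrt{n\operatorname{Var}u}.\tag{7}$$

We bound $\operatorname{Var}u$ by (R2). We have $\nabla u=\mathrm i\theta\,(T(yy^T)-\varphi\Sigma_y)$. With $b(y)=\mathbb E_xe^{\mathrm i\theta\langle x,y\rangle}$, the term $j=1$ of (R2) equals
$$t\operatorname{Var}\big(T(yy^T)\big)+t\,\big|\mathbb E[(yy^T-\Sigma_y)\,b(y)]\big|^2 .$$
By (5) and Cauchy–Schwarz, the first summand is at most
$$tB^2\|(e^{tR}-1)R^2\|_2=O(t\delta\sigma^2n)B^2=O(n^{-0.39})B^2 .$$
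For the second summand, let $Q$ be a complex symmetric matrix with $|Q|=1$. Property (R2) for $y$ gives
$$\operatorname{Var}(y^TQy)\le4\sigma^2\,\mathbb E|Qy|^2+2\sigma^4\le6\sigma^4 .$$
Also $\|b\|_2\le\|T\|_{\mathrm{op}}\le B$. By duality, the second summand is at most $6t\sigma^4B^2=O(n^{-0.92})B^2$.

By (4) with $h(y)=y$, the terms $j\ge2$ of (R2) sum to
$$\mathbb E\big[(e^{tR}-1-tR)\,R\,k\big]=O(\delta^2\sigma\sqrt n)B^2=O(n^{-0.39})B^2 .$$

Thus $\operatorname{Var}u=O(n^{-0.39})B^2$. By (6) and (7), throughout the stated range of $\theta$,
$$|\varphi'+\theta V\varphi|\le n^{1/3}(|\varphi|+\zeta).$$

**Integration.** We may assume $\theta\ge0$. The function $\Phi(s)=e^{s^2V/2}\varphi(s)$ has $\Phi(0)=1$, and on $[0,\theta]$ it satisfies $|\Phi'|\le n^{1/3}(|\Phi|+\zeta e^{\theta^2V/2})$. Since $\theta n^{1/3}\le1/2$, this gives $\sup_{[0,\theta]}|\Phi|\le2+\zeta e^{\theta^2V/2}$. Hence $|\varphi(\theta)|\le2e^{-\theta^2V/2}+\zeta$, and (6) completes the proof. ∎

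## D Proof of Proposition 5

Let $P$ be the joint law of $(x,U)$ and $(y,U')$, and let $Q$ be the product of their two laws. The labels use independent randomness, so $\mathrm{KL}(P\|Q)=I(x;y)$.

Work under $Q$, conditionally on a $d$-good pair of labels. Then $x,y$ are independent and $\sigma$-regular. Fix witnesses $w_1,\dots,w_d$ as a function of the labels. Let $\Gamma$ be the $d\times d$ matrix in the definition of goodness, and put $Z=(\langle x,y\rangle_{w_a})_{a\le d}$.

Set $\rho=n^{-1/2+5\eta}$. For $\theta\in[-\rho,\rho]^d$, the matrix $M=\operatorname{diag}(\sum_a\theta_aw_a)$ has operator norm at most $\theta_0=n^{-1/2+10\eta}$. Moreover $\langle\theta,Z\rangle=\langle x,My\rangle$ and $\operatorname{tr}(\Sigma_xM\Sigma_yM)=\theta^T\Gamma\theta$. Proposition 4, applied to $x$ and $My/\theta_0$ at frequency $\theta_0$, gives
$$|\mathbb Ee^{\mathrm i\langle\theta,Z\rangle}|\le4e^{-\theta^T\Gamma\theta/2}+6e^{-\sqrt n}.$$

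Average over $\theta$ with the density $\prod_a\rho^{-1}(1-|\theta_a|/\rho)_+$. Its Fourier transform is nonnegative and equals $1$ at the origin. So for every $z$,
$$\Pr[Z=z]\le4\rho^{-d}(2\pi)^{d/2}(\det\Gamma)^{-1/2}+6e^{-\sqrt n}\le4(2\pi)^{d/2}n^{-5\eta d/2}+6e^{-\sqrt n}\le n^{-2\eta d}.$$

Let $\mathcal E$ be the event that the labels are $d$-good and that each $Z_a$ is among the at most $n^\eta$ values that $\langle x,y\rangle_{w_a}$ takes under $P$. Then $P(\mathcal E)=\Pr[d\text{-good}]$, whereas $Q(\mathcal E)\le n^{-\eta d}$. Apply (2) to $F=\lambda\mathbf 1_{\mathcal E}$ with $\lambda=\frac\eta2d\log n$:
$$I(x;y)\ge\lambda P(\mathcal E)-e^\lambda Q(\mathcal E)\ge\lambda\Pr[d\text{-good}]-n^{-\eta/2}.\qquad∎$$

**Revealing vectors in random order.** Both remaining proofs use the following consequence. Let $x_1,\dots,x_m\in\{0,1\}^n$ be random, and suppose that $\langle x_i,x_j\rangle_w$ takes at most $n^\eta$ values for all $i\ne j$ and $w\in\mathcal W$. Let $S$ be a uniform $s$-subset of $[m]$, and let $i,j$ be uniform distinct indices outside $S$. Put $h_s=\mathbb E_{S,i}H(x_i\mid x_S)$. By the chain rule,
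$$H(x_1,\dots,x_m)=\sum_{s<m}h_s,\qquad h_s-h_{s+1}=\mathbb E_{S,i,j}\,I(x_i;x_j\mid x_S)\ge0 .$$
Given $S$ and the value of $x_S$, apply Proposition 3 to the conditional law of each $x_i$, $i\notin S$. Draw the labels $U_i$ with independent randomness, and put $\Sigma_i=\operatorname{Cov}(x_i\mid x_S,U_i)$. Proposition 5 gives
$$h_s-h_{s+1}\ge\tfrac\eta2\,d\log n\cdot\Pr[(U_i,U_j)\text{ is }d\text{-good}]-n^{-\eta/2},\tag{8}$$
where the probability is over $S$, $x_S$, $i$, $j$ and the labels.

## E Proof of Theorem 2

We use repeatedly that a random bit $X$ satisfies $H(X)\le2\sqrt{\operatorname{Var}X}$.

### E.1 Entropy and rank

**Lemma 1.** *Let $x\in\{0,1\}^n$ be random and $\beta>0$. If $\Sigma=\operatorname{Cov}(x)$ has exactly $r$ eigenvalues that are at least $\beta/2$, then $H(x)\le2r+2n\sqrt\beta$.*

*Proof.* Choose $A\subseteq[n]$ to maximize $\det(\Sigma_A)/\beta^{|A|}$, where $\Sigma_A$ is the principal submatrix and the empty determinant is $1$.

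For $z\notin A$, the best affine predictor of $x_z$ from $x_A$ has mean squared error $\det\Sigma_{A\cup\{z\}}/\det\Sigma_A\le\beta$. So $H(x_z\mid x_A)\le2\sqrt\beta$, and $H(x)\le|A|+2n\sqrt\beta$.

For $z\in A$, we have $(\Sigma_A^{-1})_{zz}=\det\Sigma_{A\setminus\{z\}}/\det\Sigma_A\le1/\beta$. Thus $\operatorname{tr}\Sigma_A^{-1}\le|A|/\beta$, and at least half of the eigenvalues of $\Sigma_A$ are at least $\beta/2$. Interlacing gives $|A|\le2r$. ∎

### E.2 A fixed fraction of the entropy is missing

Put $c_0=\eta/10^5$, $N=\lceil16n/(c_0\log n)\rceil$ and $b_0=n^{1-\eta/4}$.

**Lemma 2.** *Let $b_0\le b\le n$. Let $x_1,\dots,x_N\in\{0,1\}^n$ be random. Suppose that each $x_i$ takes at most $e^b$ values, and that each $\langle x_i,x_j\rangle$ with $i\ne j$ takes at most $n^\eta$ values. Then $H(x_1,\dots,x_N)\le bN/4$.*

*Proof.* Suppose not. The sequence $h_s$ is nonincreasing and at most $b$, so $h_s\ge b/8$ for all $s\le N/8$. Fix such an $s$. We use (8) with $\sigma=n^\eta$, $d=1$ and $\mathcal W=\{\mathbf 1\}$. A pair is then good exactly when $\operatorname{tr}(\Sigma_i\Sigma_j)\ge n^{1-5\eta}$.

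Consider the entropy of $x_i$ given the realized values of $x_S$ and $U_i$. It is at most $b$, and its mean is at least $b/8-n^{1-2\eta}\ge b/9$. Call $i$ *active* if this entropy is at least $b/18$. The number $K$ of active indices among the $N'=N-s$ remaining ones satisfies $\mathbb EK\ge N'/18$.

Let $\beta=n^{-\eta}$ and $r=\lceil b/40\rceil$. Since $n\sqrt\beta=o(b)$, Lemma 1 gives for each active $i$ an orthogonal projection $P_i$ of rank $r$ with $\Sigma_i\succeq\frac\beta2P_i$. Summing over active indices,
$$\sum_{i,j}\operatorname{tr}(P_iP_j)=\Big|\sum_iP_i\Big|^2\ge\frac{K^2r^2}{n}.$$
Each term is at most $r$. Hence at least $K^2r/(2n)-K$ ordered pairs $i\ne j$ have $\operatorname{tr}(P_iP_j)\ge r^2/(2n)$. These pairs are good, because
$$\operatorname{tr}(\Sigma_i\Sigma_j)\ge\frac{\beta^2r^2}{8n}=\Omega(n^{1-5\eta/2}).$$

Using $\mathbb EK^2\ge N'^2/324$, we get
$$\Pr[\text{good}]\ge\frac r{648n}-\frac1{N'}\ge\frac b{30000\,n}.$$
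By (8), $h_s-h_{s+1}\ge c_0b\log n/n$. Summing over $0\le s\le N/8$ gives $h_0\ge2b$, a contradiction. ∎

### E.3 Counting

Let $f(b)$ be the largest value of $\log|\mathcal F|$ over families $\mathcal F$ of admissible sequences in which each $x_i$ takes at most $e^b$ values. We claim that
$$f(b)\le f(b/2)+2Nb\qquad\text{for }b_0\le b\le n.\tag{9}$$

Process each member of such a family $\mathcal F$ as follows. Keep a current subfamily, initially $\mathcal F$. If some vector $x_i$ of the member has a value whose relative frequency at position $i$ in the current subfamily is below $e^{-b/2}$, record the first such $i$ and its value. Then restrict the current subfamily to the sequences with this value at position $i$. Stop when there is no such vector, or when $N$ vectors have been recorded. No index is recorded twice.

Suppose that $N$ vectors are recorded, with index set $A$. Then less than a fraction $e^{-bN/2}$ of $\mathcal F$ agrees with the member on $A$. Lemma 2, applied to the uniform distribution on the projections of $\mathcal F$ to $A$, shows that there are at most $e^{bN/4}$ such projections. So this outcome occurs for at most a fraction $m^Ne^{-bN/4}\le1/2$ of the members.

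The other members produce at most $N(me^b)^N$ different records. A record determines the final subfamily. Among the members with a given record, every value of $x_i$ has frequency at least $e^{-b/2}$ in that subfamily, so $x_i$ takes at most $e^{b/2}$ values. Therefore $|\mathcal F|\le2N(me^b)^Ne^{f(b/2)}$, which gives (9).

Iterate (9) from $b=n$ until $b<b_0$, and then use $f(b)\le mb$:
$$f(n)\le4Nn+mb_0=O(n^2/\log n).$$

**Sharpness.** Let $k=\lfloor n/(2\log_2(n+1))\rfloor$. There are $2^{kn}$ binary $n\times n$ matrices supported on the first $k$ rows. They have at most $(n+1)^{k^2}\le2^{kn/2}$ different Gram matrices. So at least $2^{kn/2}=\exp(\Omega(n^2/\log n))$ of them share one. ∎

## F Proof of Theorem 3

### F.1 Reduction to weighted inner products

Fix a palette, and define
$$K(u,v,s,s')=\{\!\{(G_{uz},G_{vz},G_{sz},G_{s'z})\mid z\in[n]\}\!\}.$$
The 4-FWL color $C^1(u,v,s,s')$ determines $K(u,v,s,s')$, and hence also $K(v,u,s,s')$ and $J_G(u,v)$. For fixed $s,s'$, put $\psi_{ss'}(u,v)=K(u,v,s,s')$. Then $C^2(u,v,s,s')$ determines $J_{\psi_{ss'}}(u,v)$. The palette has at most $n^4$ colors, so Proposition 2 applies to $G$ and to every $\psi_{ss'}$. We split the graphs with this palette three times.

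First, as in the proof of Theorem 1, split them into $\exp(O(n^{2-\varepsilon}\log n))$ families in which $G$ is determined by the vectors (1). Rename these vectors $x_1,\dots,x_m$, where $m\le n^{1+\varepsilon}$. We may assume $m\ge4n^{1-\varepsilon}$, since otherwise the bound $2^{mn}$ suffices.

Second, let $p=\lceil n^{81\varepsilon}\rceil$. By Hoeffding's inequality and a union bound, every member has indices $i_1,\dots,i_p$ such that
$$M=\frac1p\sum_{a\le p}x_{i_a}x_{i_a}^T\quad\text{is entrywise within }n^{-40\varepsilon}\text{ of }\quad\frac1m\sum_{i\le m}x_ix_i^T.\tag{10}$$
Split according to these indices and the corresponding vectors, into at most $(m2^n)^p$ parts. This fixes $M$ and the set $\mathcal W=\{x_{i_a}\circ x_{i_b}:a,b\le p\}$. The average of $ww^T$ over the $p^2$ choices of $w$ is $M\circ M$.

Third, for each pair $a,b$, let $s,s'$ be the vertices underlying $x_{i_a},x_{i_b}$. Apply Proposition 2 to $\psi_{ss'}$ with $D=\lfloor n^\eta\rfloor-1$. Altogether this creates $\exp(O(p^2n^{2-\eta}\log n))\le\exp(n^{2-\varepsilon})$ parts. In each part, every $\langle x_i,x_j\rangle_w$ with $w\in\mathcal W$ takes at most $n^\eta$ values.

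It remains to show that a uniform member of one part has $H(x_1,\dots,x_m)=O(n^{2-\varepsilon})$.

### F.2 The entropy bound

Use the setting of (8), with $\sigma=n^\varepsilon$, $d=\lceil n^{20\varepsilon}\rceil$ and $s\le s_0=\lceil n^{1-\varepsilon}\rceil\le m/2$. Set $\Sigma_i=0$ for $i\in S$, and define
$$\bar\Sigma=\mathbb E\Big[\frac1m\sum_i\Sigma_i\ \Big|\ S,x_S\Big],\qquad v=\frac1n\operatorname{tr}\bar\Sigma .$$
Bounding the entropy one coordinate at a time, and using concavity, gives
$$h_s\le n^{1-2\varepsilon}+2n\sqrt{2\,\mathbb Ev}.$$
If $\mathbb Ev\le n^{-4\varepsilon}$ for some $s\le s_0$, then the total entropy is at most $s_0n+4mn^{1-2\varepsilon}=O(n^{2-\varepsilon})$, as required. So assume that $\mathbb Ev>n^{-4\varepsilon}$ for every $s\le s_0$. We derive a contradiction.

**Many pairs overlap.** Put $Q_{ij}=\Sigma_i\circ\Sigma_j$ and $q_{ij}=\langle Q_{ij},\bar\Sigma\circ\bar\Sigma\rangle$. The matrices $\Sigma_i$ and $\bar\Sigma$ lie between $0$ and $\sigma^2\mathrm{Id}$, and their entries have absolute value at most $1$. By the Schur product theorem, $Q_{ij}$ and $\bar\Sigma\circ\bar\Sigma$ also lie between $0$ and $\sigma^2\mathrm{Id}$. The absolute values of the entries of $Q_{ij}$ sum to at most $|\Sigma_i||\Sigma_j|\le\sigma^2n$. In particular, $0\le q_{ij}\le\sigma^2n$.

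Averaging over all $i,j\in[m]$ gives
$$\frac1{m^2}\sum_{i,j}q_{ij}=\sum_{z,z'}\Big(\frac1m\sum_i\Sigma_i(z,z')\Big)^2\,\bar\Sigma(z,z')^2 .$$
Keep only the terms $z=z'$ and use Jensen's inequality. The expectation is then at least
$$\mathbb E\sum_z\bar\Sigma(z,z)^4\ge n(\mathbb Ev)^4\ge n^{1-16\varepsilon}.$$
Pairs meeting $S$ contribute nothing, and pairs with $i=j$ contribute at most $\sigma^2n/m\le n^{3\varepsilon}$. Since $q_{ij}\le n^{1+2\varepsilon}$, uniform distinct indices $i,j\notin S$ satisfy
$$\Pr[q_{ij}\ge2n^{1-17\varepsilon}]\ge n^{-19\varepsilon}.\tag{11}$$

**Overlapping pairs are $d$-good.** Suppose $q_{ij}\ge2n^{1-17\varepsilon}$, and write $Q=Q_{ij}$. We choose the weights greedily. Given $w_1,\dots,w_l$ with $l<d$, let $(e_a)$ be an orthonormal basis of the span of $Q^{1/2}w_1,\dots,Q^{1/2}w_l$, and put $y_a=Q^{1/2}e_a$. The squared distance from $Q^{1/2}w$ to this span is $w^TQ'w$, where
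$$Q'=Q-\sum_ay_ay_a^T\succeq0 .$$
Since $|y_a|^2\le\sigma^2$, the absolute values of the entries of $Q'$ sum to at most $d\sigma^2n$.

Let $\bar M=\mathbb E[\frac1m\sum_ix_ix_i^T\mid S,x_S]$. Then $\bar M\succeq\bar\Sigma$, so $\bar M\circ\bar M\succeq\bar\Sigma\circ\bar\Sigma$. By (10), the entries of $M\circ M$ and $\bar M\circ\bar M$ differ by at most $2n^{-40\varepsilon}$. The average of $w^TQ'w$ over the $p^2$ weights is therefore
$$\begin{aligned}\langle Q',M\circ M\rangle&\ge\langle Q',\bar\Sigma\circ\bar\Sigma\rangle-2d\sigma^2n^{1-40\varepsilon}\\&\ge q_{ij}-d\sigma^4-2d\sigma^2n^{1-40\varepsilon}\ \ge\ n^{1-17\varepsilon}\ \ge\ n^{1-5\eta}.\end{aligned}$$
Choose $w_{l+1}\in\mathcal W$ attaining at least this average. A Gram determinant is the product of the successive squared distances, so $\det(w_a^TQw_b)\ge n^{(1-5\eta)d}$. The pair is thus $d$-good.

**Conclusion.** By (8) and (11), for every $s\le s_0$,
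$$h_s-h_{s+1}\ge\tfrac\eta2\,n^{20\varepsilon}\,n^{-19\varepsilon}\log n-1>2n^\varepsilon .$$
Summing over $s$ gives $h_0>2n$, which contradicts $h_0\le n\log2$. ∎
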